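# Product-State Solutions of Quantum Satisfiability in Randomized Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quantum satisfiability on instances whose clauses can be matched to distinct qubits. Laumann, Läuchli, Moessner, Scardicchio and Sondhi (2010) proved that every such instance is satisfied by a product state. Efficient algorithms for finding this state have been known only in special cases, and Aldi, Gharibian and Rudolph gave evidence of hardness by proving the problem complete for a new subclass MHS of TFNP. We show that the problem has a classical Las Vegas algorithm whose expected running time, on every instance, is polynomial in the input length and the number of bits of precision. The algorithm applies to every multihomogeneous polynomial system with positive Bézout number, so all of MHS can be solved in expected polynomial time. It also finds product solutions of random quantum $k$-SAT throughout the product-satisfiable phase. A special case appears in the stability analysis of linear causal models by Sankararaman, Louis and Goyal. We impose the equations one at a time, in an order given by a dominance condition, and prove that after a random perturbation the errors do not accumulate.

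## 1 Introduction

Quantum $k$-SAT is the basic constraint satisfaction problem of quantum complexity theory. An instance is a list of clauses, each a rank-one projector $|\phi_u\rangle\langle\phi_u|$ acting on $k$ qubits. A solution is a state annihilated by every clause. Satisfiability can be decided in polynomial time for $k=2$ [5] and is $\mathrm{QMA}_1$-complete for $k=3$ [8].

An instance has a *system of distinct representatives* (SDR) if each clause can be assigned one of its own qubits, with no qubit used twice. In classical SAT such an assignment gives a solution immediately. In the quantum case a solution still exists, and it can be taken to be a product state $z_1\otimes\cdots\otimes z_n$ [14]. The proof uses algebraic geometry and gives no efficient way to find the $z_v$.

This search problem has been studied in two settings. In the worst case, it is complete for the class MHS of search problems that are total by the multihomogeneous Bézout theorem, and this has been put forward as evidence that it is intractable [3]. For random instances, an SDR exists with high probability up to a clause density $\alpha_{\rm dc}(k)$. The known efficient method stops at a smaller density $\alpha_{\rm lr}(k)$ [14, 15]. For $k=3$ the two thresholds are about $0.92$ and $0.82$.

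**Question 1.1 (Informal).** Given an instance with an SDR, can a satisfying product state be found efficiently?

Our starting point is a special case from causal inference. Sankararaman, Louis and Goyal [18] recover the edge weights $\Lambda$ of a linear causal model on a path from its covariance matrix $\Sigma$. Their equations are
$$\Sigma_{i,i+1}-\Lambda_{i-1,i}\Sigma_{i-1,i+1}-\Lambda_{i,i+1}\Sigma_{i,i}+\Lambda_{i-1,i}\Lambda_{i,i+1}\Sigma_{i-1,i}=0 .$$
Each of these is a clause on the two qubits $(\Lambda_{i-1,i},1)$ and $(\Lambda_{i,i+1},1)$, and the instance has an SDR. They solve the equations one at a time and show by induction that a local dominance condition stops errors from accumulating. They then show that suitable random inputs meet the condition. The extra precision required is the logarithm of the condition number. Our argument for arbitrary instances has a similar outline. The main tasks are to find a dominance condition that can always be met, and to handle equations that feed back into those already solved.

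**Notation.** Vectors carry the Euclidean norm and matrices the operator norm. For a polynomial $f$, $\|f\|$ is the sum of the absolute values of its coefficients. We write $DP$ for the Jacobian of a system $P$.

**Definition 1.2 (Systems with an SDR).** Let $Z_i\in\mathbb C^{n_i+1}$ be groups of variables. A *multihomogeneous system* is a list of polynomials $f_u$ with coefficients in $\mathbb Q(\mathrm i)$ and $\|f_u\|\le1$, where $f_u$ is homogeneous of a declared degree $d_{ui}$ in $Z_i$. The zero polynomial is allowed. The input lists the monomials, with degrees in unary. An *SDR* assigns to each equation $u$ a group $i$ with $d_{ui}>0$, so that group $i$ receives at most $n_i$ equations. An *$\varepsilon$-solution* is a tuple of nonzero vectors with
$$|f_u(Z)|\le\varepsilon\prod_i\|Z_i\|^{d_{ui}}\qquad\text{for all }u. \tag{1.1}$$

When there are $\sum_i n_i$ equations, an SDR exists exactly when the Bézout number is positive. Quantum SAT is the case $n_i=1$, $d_{ui}\le 1$.

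Section 5 reduces the general case to *qubit systems*. These have $n$ equations in $n$ groups $z_v=(x_v,y_v)\in\mathbb C^2$, with arbitrary degrees $d_{uv}$. For them we assume only that $\|f_u\|\le1$ and that $f_u$ and its gradient can be evaluated at rational points in polynomial time. A point of $(\mathbb P^1)^n$ is *finite* if every $y_v\neq0$, and then we set $y_v=1$.

Let $m=\sum_{u,v}d_{uv}$, let $2^{-p}$ be the target accuracy, and put
$$\ell=m+p+\ell_0,\qquad \eta=\ell^{-3},\qquad B=2^{\ell^{12}},\qquad q=\ell^{14},\qquad h=\frac{\eta}{8q}.$$
Here $\ell_0$ is a large absolute integer constant, and we freely use inequalities that hold for large $\ell$. An SDR forces $n\le m$.

Call a system *tame* if it has at most $n$ equations and variables, and each equation has degree at most $m$ and norm at most $2^{\ell^2}$. Bounding each monomial shows that, for $A\ge2^{\ell^2}$, a tame system satisfies
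$$\|P\|,\ \|DP\|,\ \|D^2P\|\le A^{2\ell}\qquad\text{at all points with }\|x\|\le A+1. \tag{1.2}$$

**Definition 1.3 (Regular zero).** A finite zero $\zeta$ of a square system $P$ is *$A$-regular* if $\|\zeta\|\le A$ and $\|DP(\zeta)^{-1}\|\le A$.

We impose a new equation by deforming a simple equation into it and following the zero. The next model lists the properties that make this possible.

**Model 1.4 (Stable path).** Let $H_t$, $t\in[-\infty,\infty]$, be tame square systems, and let $x(t)$ be a zero of $H_t$. The path $x$ is *stable* if it has the following properties.

1. **Conditioning.** $x(t)$ is $B$-regular for every $t\in h\mathbb Z$.
2. **Analyticity.** $x$ extends holomorphically to the strip $|\operatorname{Im}t|<\eta$. There, each coordinate either is constant or omits the values $0$ and $1$.
3. **Ends.** $\|x(t)-x(\pm\infty)\|\le e^{-|t|/2}$ whenever $\pm t\ge\ell^8$.

**Remark 1.5.** The model allows exponentially large condition numbers, because these cost only polynomially many bits. The width of the strip controls the number of steps, so it must be inverse polynomial.

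**Question 1.6 (Formal).** Given a multihomogeneous system with an SDR, can a $2^{-p}$-solution be computed in time polynomial in the input length and $p$?

### 1.1 Our Contributions

We answer Question 1.6 positively for randomized algorithms. Running times count bit operations.

**Theorem 1.7 (Main Result).** *There is a randomized algorithm that, given any multihomogeneous system with an SDR and an integer $p\ge1$, always outputs a $2^{-p}$-solution. Its expected running time is polynomial in the input length and $p$.*

The input may be singular or have infinitely many zeros. The expectation is only over the coins of the algorithm.

**Corollary 1.8.** *The following tasks have classical Las Vegas algorithms with expected polynomial running time.*

1. *Find a product state of energy at most $2^{-p}$, with $p$ given in unary, for any quantum SAT instance with an SDR, on qubits or qudits. With high probability this covers random quantum $k$-SAT at every density $\alpha<\alpha_{\rm dc}(k)$.*
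2. *Solve any fixed problem in* MHS.

Thus MHS-completeness is not evidence of hardness against randomized algorithms. As in [3], accuracy means a small residual. Remark 5.1 treats the distance to an exact zero. The exponent of our running time is large, and we have not optimized it.

The proof has a deterministic part and a probabilistic part. The first is proved in Section 2.

**Theorem 1.9 (Stability Result).** *Let $x(t)$ be a stable path, and suppose $H_t$ and $DH_t$ can be evaluated to any given precision in polynomial time. From an approximation of $x(-\infty)$ with error at most $2^{-2q-1}$, one can compute $x(+\infty)$ with the same error bound in polynomial time.*

Section 3 shows that stability can fail if the equations are imposed in the wrong order. Section 4 gives the right order. An equation is *dominant* if every subpermanent along its row of the matrix $(d_{uv})$ is at most twice the whole permanent. We show that a dominant equation always exists. Imposing it last leaves only polynomially many singular points per solution path, so a random path keeps a polynomial distance from them.

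The permanent and its subpermanents are the mean squares of the determinant and the minors of a Gaussian Jacobian with variances $d_{uv}$. By Cramer's rule, dominance is therefore an averaged bound on the sensitivity of the zero to one equation. It plays the role that dominance of covariance entries plays in [18].

### 1.2 Related work

**Quantum satisfiability.** Aldi, de Beaudrap, Gharibian and Saeedi [2] solved the case in which each qubit occurs in at most two clauses. They also gave parameterized algorithms, later developed in [3, 12], which take polynomial time on restricted hypergraphs. Lee, Macris, Ravelomanana and Vantalon [15] gave a rigorous treatment of the product-satisfiable phase. Between $\alpha_{\rm lr}$ and $\alpha_{\rm dc}$ they use Gröbner bases, with no polynomial bound. A recent clause-learning approach appears in [7]. We know of no earlier polynomial-time algorithm for general instances with an SDR, or for random instances in this range.

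**Complexity of solving polynomial systems.** Work on Smale's 17th problem gives average polynomial time for dense Gaussian systems in one group of variables [4, 13]. The smoothed bound of Bürgisser and Cucker [6] is polynomial in the inverse of the perturbation size, which is exponential in $p$ for our purpose. Malajovich [16] bounds the cost of finding all zeros of sparse systems in terms of mixed volumes and mixed areas.

**Techniques we borrow.** The causal special case comes from [18], although we use none of its theorems. Start systems made of products of linear forms, together with a random complex phase, are due to Morgan and Sommese [17]. Their zeros correspond to matchings, as was used in [14]. Imposing one equation at a time is the regeneration method of [9]. Lifting a random ray while avoiding critical points, and doing so with high-order predictors, come from univariate root finding [20, 19, 11]. We use the permanent algorithm of Jerrum, Sinclair and Vigoda [10], and Lemma 4.2 uses a switching argument of the kind found there. Our contribution is the dominant order, the resulting count of singularities per path, and their combination into a worst-case bound.

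## 2 Solution Paths: Stable Instances

We follow a stable path with a linear recurrence of order $q$ and correct each prediction by Newton's method. Two helper lemmas are needed. The first says that the true path nearly satisfies the recurrence.

**Lemma 2.1.** *For a stable path and every real $t$,*
$$\Big\|\sum_{j=0}^q(-1)^j\binom qj x(t-jh)\Big\|\le\sqrt n\,e^{21}B^3\,2^{-q}.$$

*Proof.* Constant coordinates contribute nothing, so consider a nonconstant coordinate $x_v$. It is holomorphic and omits $0$ and $1$ on the disc of radius $\eta$ around each point of $h\mathbb Z$. At the center its modulus is at most $B$. By Schottky's theorem (Fact A.3), $|x_v|\le e^{21}B^3$ on the concentric disc of radius $\eta/2$.

Since $h\le\eta/4$, this bound holds within distance $\eta/4$ of every real point. Cauchy's estimate gives $|x_v^{(q)}|\le q!\,(4/\eta)^qe^{21}B^3$ on $\mathbb R$. The $q$-th finite difference is $h^q$ times an average of the $q$-th derivative. Its modulus is therefore at most $(4qh/\eta)^qe^{21}B^3=2^{-q}e^{21}B^3$. ∎

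Let $k_0=8q/h$, which is an integer. For $k\le-k_0$, let $\tilde x_k$ be the given approximation of $x(-\infty)$. For $-k_0<k\le k_0$, form
$$w_k=\sum_{j=1}^q(-1)^{j+1}\binom qj\,\tilde x_{k-j}. \tag{2.1}$$
Obtain $\tilde x_k$ from $w_k$ by $2q$ Newton steps for $H_{kh}$, each computed with error at most $2^{-2q-4}$.

**Lemma 2.2.** *We have $\|\tilde x_k-x(kh)\|\le2^{-2q}$ for $k\le-k_0$, and $\|\tilde x_k-x(kh)\|\le2^{-2q-2}$ for $-k_0<k\le k_0$.*

*Proof.* For $k\le-k_0$, the ends property bounds the error by $2^{-2q-1}+e^{-4q}\le2^{-2q}$. For larger $k$ we use induction. By Lemma 2.1 and the inductive hypothesis,
$$\|w_k-x(kh)\|\le2^q\,2^{-2q}+\sqrt n\,e^{21}B^32^{-q}\le2^{-q/2}.$$
By the conditioning property and (1.2), Lemma B.1 applies at $x(kh)$ with $K=B^{2\ell}=2^{2\ell^{13}}$. Moreover $2^{-q/2}\le1/(4K^2)$. Each rounded Newton step thus turns an error $r$ into at most $r/4+2^{-2q-4}$. After $2q$ steps the error is at most $2^{-2q-2}$. ∎

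### 2.1 Proof of Theorem 1.9

Output $\tilde x_{k_0}$. By Lemma 2.2 and the ends property, its distance from $x(+\infty)$ is at most $2^{-2q-2}+e^{-4q}\le2^{-2q-1}$. There are $2k_0=\ell^{O(1)}$ grid steps. Every iterate has norm at most $B+1$, and every Jacobian that we invert has an inverse of norm at most $2K$. Numbers with $\ell^{O(1)}$ bits therefore suffice. ∎

## 3 Instability Example

This section shows why the order of the equations matters. It is not used in the proofs. Consider
$$x_1=0,\qquad x_j=x_{j-1}^2\quad(2\le j\le n).$$
Suppose we impose the first equation last, using the deformation $x_1-s(x_1-1)=0$ with $s=e^{-t-\mathrm i\theta}$. Then
$$x_n(t)=(1-e^{t+\mathrm i\theta})^{-2^{n-1}}.$$
This equals $1$ whenever
$$e^{t+\mathrm i\theta}=1-e^{\mathrm i\psi}=2\sin(\psi/2)\,e^{\mathrm i(\psi-\pi)/2}$$
for some $\psi\in(0,2\pi)$ that is a multiple of $2\pi/2^{n-1}$. For every $|\theta|<\pi/2$, such a $t$ exists with $|\operatorname{Im}t|\le\pi2^{1-n}$. So for half of all angles, the analyticity property can hold only on an exponentially thin strip.

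The degree matrix detects the problem. Its permanent is $1$, while deleting the first row and the last column leaves permanent $2^{n-1}$. Along the last row, every subpermanent is at most $1$. The last equation is the one that should be imposed last.

## 4 When do random paths satisfy the model assumptions?

Fix a qubit system with an SDR. Let $G$ be the bipartite multigraph between equations and variables with edges $(u,v,a)$, $1\le a\le d_{uv}$. It has $m$ edges. Write $M(\cdot)$ for the number of perfect matchings, with value $1$ on the empty graph. Then $M(G)=\operatorname{per}(d_{uv})>0$.

For a matching $\sigma$, let $G_\sigma$ be the graph left after deleting the vertices covered by $\sigma$. An equation $u$ of $G_\sigma$ is *dominant* if
$$M(G_\sigma-u-v)\le2M(G_\sigma)\qquad\text{for every variable }v\text{ of }G_\sigma. \tag{4.1}$$
A *dominant rule* chooses a dominant equation $u(\sigma)$ for every non-perfect matching $\sigma$ with $M(G_\sigma)>0$.

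**The perturbation.** Put $\beta=2^{-p-3}(n+1)^{-m-1}$ and define
$$F_u=f_u+\sum_{r=0}^nb_{u,r}\,\varphi_{u,r},\qquad\varphi_{u,r}=\prod_v(x_v-ry_v)^{d_{uv}}.$$
The real and imaginary parts of the $b_{u,r}$ are independent and uniform in $[0,\beta]$. Then
$$\|F_u-f_u\|\le2^{-p-2}. \tag{4.2}$$

**The subsystems.** For a matching $\sigma$, freeze $z_v=(a,1)$ for every $(u,v,a)\in\sigma$. Let $S_\sigma$ be the square system of equations $F_u=0$, $u\in G_\sigma$, in the remaining variables. If $\sigma$ is perfect, $S_\sigma$ is empty and has one zero, the empty tuple. For $u\in G_\sigma$ let
$$g=g_{\sigma,u}=\prod_{v\in G_\sigma}\prod_{a=1}^{d_{uv}}(x_v-ay_v).$$
For $s\in\mathbb C$, the system $S_{\sigma,u}(s)$ is $S_\sigma$ with $F_u$ replaced by $F_u-sg$.

**The paths.** Let $\theta$ be uniform in $[0,2\pi)$, let $u=u(\sigma)$, and put $s=e^{-t-\mathrm i\theta}$. Let $H^\sigma_t$ be $S_{\sigma,u}(s)$, with its $u$-th equation divided by $s$ when $t<0$. These systems are tame. At one end, $H^\sigma_{+\infty}=S_\sigma$. At the other, the $u$-th equation of $H^\sigma_{-\infty}$ is $-g=0$. Hence the zeros of $H^\sigma_{-\infty}$ are obtained by choosing an edge $e=(u,v,a)$ of $G_\sigma$, setting $x_v=a$, and taking a zero of $S_{\sigma\cup\{e\}}$.

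Let $\mu$ be a uniformly random perfect matching of $G$, with $b$, $\theta$ and $\mu$ independent. Define
$$\sigma_0=\emptyset,\qquad\sigma_{k+1}=\sigma_k\cup\{\text{the edge of }\mu\text{ at }u(\sigma_k)\}, \tag{4.3}$$
so that $\sigma_n=\mu$. Start from the zero of $S_\mu$. For $k=n-1,\dots,0$, view the current zero of $S_{\sigma_{k+1}}$ as a zero of $H^{\sigma_k}_{-\infty}$, and continue it along $H^{\sigma_k}_t$ to a zero of $S_{\sigma_k}$.

**Theorem 4.1.** *Dominant rules exist. For each dominant rule, with probability at least $1-6/\ell$, all $n$ paths are well defined and satisfy Model 1.4.*

We state three helper lemmas here and prove them in Section 4.1.

**Lemma 4.2.** *Every nonempty bipartite multigraph $G'$ with $M(G')>0$ has a left vertex $u$ such that $M(G'-u-v)\le M(G')$ for every right vertex $v$.*

**Lemma 4.3.** *Fix $\sigma$, an equation $u\in G_\sigma$, $s\in\mathbb C$ and $0<\xi<1$.*

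*(a) Almost surely, the equations of $S_\sigma$ other than $F_u$ have a Jacobian of full row rank at each of their common zeros.*

*(b) Except with probability $(1+|s|)^2\,2^{4\ell^3}\xi^2$, every zero of $S_{\sigma,u}(s)$ is finite and satisfies*
$$|x_v|\le1/\xi,\qquad|x_v-a|\ge\xi,\qquad|\det DS_{\sigma,u}(s)|\ge\xi^{n+1}$$
*for all $v\in G_\sigma$ and all $a\in\{1,\dots,m\}$.*

Call $b$ *good* if the conclusion of (a) holds for all $\sigma$ and $u$, and the conclusion of (b) holds for all $S_\sigma$ with $\xi_0=2^{-3\ell^3}$.

Suppose $b$ is good. At a zero of $H^\sigma_{-\infty}$ coming from an edge $e$, exactly one factor of $g$ vanishes, and the others have modulus at least $\xi_0$. Different edges therefore give different zeros. Up to sign, the Jacobian determinant there is the product of the other factors and the Jacobian determinant of $S_{\sigma\cup\{e\}}$. Consequently,
$$\text{all zeros of }H^\sigma_{\pm\infty}\text{ satisfy}\quad\max_v|x_v|\le1/\xi_0,\quad|\det DH^\sigma_{\pm\infty}|\ge\xi_0^{2\ell}. \tag{4.4}$$

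**Lemma 4.4.** *Fix a good $b$ and a non-perfect $\sigma$ with $M(G_\sigma)>0$. For all but finitely many $\theta$, continuation along $H^\sigma_t$ gives a bijection from the zeros of $H^\sigma_{-\infty}$ to the zeros of $S_\sigma$. The expected number, over $\theta$, of these paths that violate the analyticity property is at most $5m\eta\,M(G_\sigma)$.*

*Proof of Theorem 4.1.* Dominant rules exist by Lemma 4.2. Fix one.

**The well-conditioned event.** There are at most $2^m$ matchings $\sigma$. Apply Lemma 4.3 to each of them with $s=0$ and $\xi=\xi_0$. Conditionally on $\theta$, apply it also with $u=u(\sigma)$ and $\xi_1=2^{-\ell^9}$ at every $t\in h\mathbb Z\cap[-\ell^8,\ell^8]$. There are $\ell^{O(1)}$ such times, and $|s|\le e^{\ell^8}$ at each. By a union bound, all these conclusions hold except with probability $1/\ell$. We first check the conditioning and ends properties on this event.

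Let $c\ge\ell^2$, and consider a zero of a tame square system $P$ with $\max_v|x_v|\le2^c$ and $|\det DP|\ge2^{-2\ell c}$. By (1.2) with $A=2^{2c}$, every singular value of $DP$ is at most $2^{4\ell c}$. Their product is $|\det DP|$, so the zero is $2^{5\ell^2c}$-regular.

With $c=3\ell^3$, this and (4.4) show that all zeros of $H^\sigma_{\pm\infty}$ are $2^{\ell^6}$-regular. With $c=\ell^9$, it shows that all zeros at grid times $|t|\le\ell^8$ are $B$-regular. Here we used that dividing one equation by $s$ shrinks the determinant by a factor of at most $e^{\ell^8}$.

Now let $\pm t\ge\ell^8$ and $K=2^{2\ell^7}$. On the unit ball around $x(\pm\infty)$, the difference $H^\sigma_t-H^\sigma_{\pm\infty}$ and its derivative are bounded by $Ke^{-|t|}$, by (1.2). By Lemma B.1(a), $H^\sigma_t$ has exactly one zero within $1/(4K^2)$ of $x(\pm\infty)$. This zero is $B$-regular and lies within $2K^2e^{-|t|}\le e^{-|t|/2}$ of $x(\pm\infty)$. In particular, there is no zero on the boundary of that ball. The path is continuous and tends to $x(\pm\infty)$, so it coincides with this zero. The conditioning and ends properties follow.

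**Analyticity.** Fix a good $b$. Let $\mathcal T_k$ be the set of matchings that occur as $\sigma_k$ in (4.3) for some $\mu$. For $\sigma\in\mathcal T_k$, a perfect matching $\mu$ has $\sigma_k=\sigma$ exactly when $\mu\supseteq\sigma$. Hence
$$\sum_{\sigma\in\mathcal T_k}M(G_\sigma)=M(G). \tag{4.5}$$

Exclude the finitely many exceptional angles of Lemma 4.4. For $\sigma\in\mathcal T_k$ and $\mu\supseteq\sigma$, let $\zeta_\sigma(\mu)$ be the zero of $S_\sigma$ that our process reaches. We claim that $\mu\mapsto\zeta_\sigma(\mu)$ is injective. This is trivial for $k=n$, and we use downward induction on $k$. Take two distinct perfect matchings containing $\sigma$. If their edges at $u(\sigma)$ differ, their starting zeros for $H^\sigma$ differ because $b$ is good. If these edges agree, the starting zeros differ by induction. In both cases the final zeros differ, by Lemma 4.4.

So, for each $\theta$, distinct matchings $\mu\supseteq\sigma$ use distinct paths of $H^\sigma$. The number of $\mu$ whose path at $\sigma$ violates analyticity is thus at most the number of violating paths. By Lemma 4.4 and (4.5), the probability over $(\theta,\mu)$ of any violation is at most
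$$\frac1{M(G)}\sum_{k=0}^{n-1}\sum_{\sigma\in\mathcal T_k}5m\eta\,M(G_\sigma)=5nm\eta\le\frac5\ell .$$
Adding the failure probability $1/\ell$ above completes the proof. ∎

### 4.1 Proofs of the helper lemmas

*Proof of Lemma 4.2.* Write $M=M(G')$ and $M_{uv}=M(G'-u-v)$. We first show that if an edge $e$ joins $u'$ and $v$, then for all $u$ and $v'$,
$$M_{uv}\,M_{u'v'}\le M\,M_{uv'}. \tag{4.6}$$

Let $\nu$ be a matching missing exactly $u,v$, and let $\nu'$ be one missing exactly $u',v'$. In the multiset of edges $E=\nu+\nu'+e$, the vertices $u$ and $v'$ have degree one and all other vertices have degree two. This remains true if $u=u'$ or $v=v'$. So $E$ consists of a path of odd length from $u$ to $v'$, some edges taken twice, and some number $c$ of even cycles. Two distinct parallel edges count as a cycle.

There are exactly $2^c$ ways to write $E$ as a perfect matching plus a matching missing exactly $u,v'$. On the other hand, at most $2^c$ pairs $(\nu,\nu')$ produce $E$. Indeed, $\nu$ and $\nu'$ alternate along each component of $E-e$. On a path the alternation is forced, because we know which matching misses its endpoint. Each cycle allows two choices, and $E-e$ has at most $c$ cycles. Summing over $E$ proves (4.6).

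Now choose $(u,v)$ to maximize $M_{uv}$. The maximum is positive, since $M>0$. Let $u'$ be any neighbor of $v$. For every $v'$, (4.6) gives $M_{uv}M_{u'v'}\le M\,M_{uv'}\le M\,M_{uv}$. Thus $u'$ is the required vertex. ∎

*Proof of Lemma 4.3.* Work in a chart where each free $z_v$ has the form $(x_v,1)$ or $(1,y_v)$. Every $z_v$, free or frozen, then has $\max(|x_v|,|y_v|)\ge1$. For each $v$, at most one $r\in\{0,\dots,n\}$ has $|x_v-ry_v|<1/(4n)$. Two such values would force $|y_v|<1/(2n)$ and then $|x_v|<1$. There are only $n$ variables, so the chart splits into measurable pieces $\Omega_0,\dots,\Omega_n$ with
$$|\varphi_{u',r}|\ge(4n)^{-m}\qquad\text{on }\Omega_r\text{, for every equation }u'.$$

Fix $r$, and condition on all coefficients except the vector $b^{(r)}=(b_{u',r})_{u'\in G_\sigma}$. Near $\Omega_r$, the system can be rewritten as $b^{(r)}=\Psi(x)$ for a holomorphic map $\Psi$. At a zero, the Jacobian of the system is $J=-\operatorname{diag}(\varphi_{u',r})\,D\Psi$. Sard's theorem, applied to $\Psi$ with its $u$-th coordinate removed, proves (a).

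For (b), let $\Omega$ be a measurable subset of the chart and let $\delta>0$. If some zero in $\Omega\cap\Omega_r$ has $|\det J|\le\delta$, then $b^{(r)}$ lies in the image under $\Psi$ of
$$\{x\in\Omega\cap\Omega_r:\ |\det D\Psi(x)|\le\delta(4n)^{mn}\}.$$
The real Jacobian of $\Psi$ is $|\det D\Psi|^2$, and $b^{(r)}$ has density at most $\beta^{-2n}$. Summing over $r$ gives
$$\Pr[\text{some zero in }\Omega\text{ has }|\det J|\le\delta]\le\beta^{-2n}(4n)^{2mn}\delta^2\operatorname{vol}(\Omega)\le2^{\ell^3}\delta^2\operatorname{vol}(\Omega). \tag{4.7}$$

A zero with $|x_v|>1/\xi$ (including $x_v=\infty$), or with $|x_v-a|<\xi$, lies in one of at most $n(m+1)2^n$ polydiscs. In each, one chart coordinate ranges over a disc of radius $\xi$ and the others range over unit discs. Each has volume at most $\pi^n\xi^2$. All coordinates there have modulus at most $m+1$, so expanding the determinant gives
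$$|\det J|\le(1+|s|)\,n!\,\big(2m(m+1)^{2m}\big)^n\le(1+|s|)\,2^{\ell^3}.$$
Apply (4.7) to each polydisc with $\delta$ equal to this last bound. Then apply it once more, to $\Omega=\{\max_v|x_v|\le1/\xi\}$ with $\delta=\xi^{n+1}$. The resulting probabilities sum to at most $(1+|s|)^22^{4\ell^3}\xi^2$. ∎

*Proof of Lemma 4.4.* Write $u=u(\sigma)$ and $M=M(G_\sigma)$. Since $b$ is good, the equations of $S_\sigma$ other than $F_u$ define a smooth compact complex curve, possibly disconnected.

The forms $F_u$ and $g$ have the same degrees in the free variables. They have no common zero on the curve, because zeros of $S_\sigma$ avoid $x_v=a$. So $\rho=F_u/g$ is a holomorphic map from the curve to $\mathbb P^1$, and its fiber over $s$ is the zero set of $S_{\sigma,u}(s)$. By (4.4), all zeros and poles of $\rho$ are isolated and simple. Let $C$ be the union of the components on which $\rho$ is nonconstant. Then $C$ contains all these zeros and poles, and $\rho:C\to\mathbb P^1$ is a branched covering. Let $e_P$ be its local degree at $P$.

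**Counting special points.** Call $P\in C$ *special* if $e_P>1$, or if $x_v(P)\in\{0,1,\infty\}$ for some coordinate $x_v$ that is nonconstant on the component of $P$. We claim that
$$\sum_{P\text{ special}}e_P\le14\,mM. \tag{4.8}$$

Fixing $x_v$ to a generic value in the equations of the curve gives a square system with finitely many zeros. Its multigraph is $G_\sigma-u-v$. By Fact A.1 and dominance, the total degree of $x_v$ on $C$ satisfies
$$\deg(x_v|_C)\le M(G_\sigma-u-v)\le2M. \tag{4.9}$$
So there are at most $6nM$ special points of the second kind.

To count ramification, temporarily apply a Möbius transformation to each free variable, so that all ramification points are finite and no component lies at infinity. This changes neither the degrees nor (4.9). Define a vector field $X$ by
$$X(\psi)=\det\big((\nabla F_{u'})_{u'\in G_\sigma,\ u'\ne u},\ \nabla\psi\big).$$
It is tangent to $C$. It does not vanish at finite points of $C$, by the full rank in Lemma 4.3(a).

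Consider the polynomial $W=g\,X(F_u)-F_u\,X(g)$. On $C$ it equals $g^2X(\rho)$. Hence it is not identically zero on any component, and it vanishes to order $e_P-1$ at each ramification point $P$. Its degrees in the individual variables sum to at most $2m$. By (4.9), $W$ has at most $4mM$ poles on $C$, counted with multiplicity. A nonzero meromorphic function on a compact Riemann surface has as many zeros as poles, so $\sum_P(e_P-1)\le4mM$.

Since $e_P\le2(e_P-1)$ at ramification points, the sum in (4.8) is at most $8mM+6nM\le14mM$. We now return to the original coordinates.

**The paths.** Discard the finitely many $\theta$ for which the open ray $\{e^{-t-\mathrm i\theta}:t\in\mathbb R\}$ contains the image of a special point. For all other $\theta$, the ray lifts to disjoint paths in $C$. Each runs from a pole of $\rho$ to a zero. Poles and zeros are simple, so this gives the asserted bijection.

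**Obstructed paths.** Let $x(t)$ be one of these paths. For real $t$ and either sign, consider the arc
$$y\mapsto e^{-t-\mathrm i(\theta+y)},\qquad y\text{ running from }0\text{ to }\pm\eta,$$
and lift it to $C$ starting at $x(t)$. The lift exists, and it is unique until it meets a special point. Call the path *obstructed* if one of these lifts meets a special point.

Away from the special points, $\rho$ is locally biholomorphic. So for an unobstructed path, the lifts fit together, by the monodromy theorem, into a holomorphic extension of $x$ to $|\operatorname{Im}t|<\eta$. This extension avoids all special points. Nonconstant coordinates therefore omit $0$, $1$ and $\infty$, and constant coordinates are finite by (4.4). This is the analyticity property.

For each obstructed path, choose a lift that meets a special point, and charge the path to the first special point $P$ on that lift. A given $P$ can be charged only if $\rho(P)\notin\{0,\infty\}$ and $\theta$ is within $\eta$ of $-\arg\rho(P)$ modulo $2\pi$. This has probability $\eta/\pi$. In that case $P$ and $\theta$ determine both $t$ and the arc. The reversed arc has at most $e_P$ lifts that start at $P$ and meet no further special point. Each ends on at most one path, so $P$ is charged at most $e_P$ times.

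By (4.8), the expected number of obstructed paths is at most $14mM\eta/\pi\le5m\eta M$. ∎

## 5 General Procedure

We now assemble the algorithm. The real numbers $b_{u,r}$ and $\theta$ are generated lazily, with more random bits drawn whenever an evaluation needs them. The analysis of Section 4 therefore applies exactly, although only polynomially many bits are read.

**Algorithm 1.** *Input: a qubit system with an SDR, and $p$.*

1. **Random choices.** Draw $b$ and $\theta$. Using Fact A.2, draw a perfect matching $\mu$ whose law is within total variation distance $1/\ell$ of uniform.
2. **Order.** Build $\sigma_0,\dots,\sigma_n$ by (4.3). To choose $u(\sigma)$, estimate every $M(G_\sigma-u-v)$ within a factor $\sqrt2$, with total failure probability at most $2^{-2\ell}$. Take the $u$ whose largest estimate is smallest.
3. **Recovery.** For $k=n-1,\dots,0$, follow the path of $H^{\sigma_k}_t$ using Theorem 1.9.
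4. **Check.** Test (1.1) exactly for the resulting rational vectors $z_v=(\tilde x_v,1)$, and output them if it holds. Restart if the test fails, if a division by zero occurs, or if the polynomial time bound for stable paths is exceeded.

### 5.1 Proof of Theorem 1.7

**Qubit systems.** The output is always correct, and each run takes polynomial time. It remains to show that a run succeeds with probability at least $1/2$.

For the analysis, give every matching $\sigma$ its own independent coins for step 2, whether or not the run visits it. These coins define a rule $u(\cdot)$ that is independent of $b$, $\theta$ and $\mu$. Except with probability $2^m2^{-2\ell}\le1/\ell$, all estimates are accurate. The rule is then dominant, by Lemma 4.2. Adding the sampling error and the failure probability in Theorem 4.1, all $n$ paths are stable with probability at least $1-8/\ell$.

In that case the first path has an exactly known starting point. By Theorem 1.9, each path passes an approximation with error at most $2^{-2q-1}$ to the next. The new coordinate $x_v=a$ is known exactly. So the final $\tilde x$ is within $2^{-2q-1}$ of a $B$-regular zero of $(F_u)$. Since $\|z_v\|\ge1$, (1.2) and (4.2) give
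$$\frac{|f_u(z)|}{\prod_v\|z_v\|^{d_{uv}}}\le2^{-p-2}+B^{2\ell}2^{-2q-1}\le2^{-p}.$$

**General systems.** Find an SDR by bipartite matching. Suppose it assigns $k_i\le n_i$ equations to group $i$. Introduce $k_i$ new groups $z_v=(x_v,y_v)$, and substitute for $Z_i$ the coefficient vector of the univariate polynomial
$$\prod_v(x_vT+y_v),$$
padded with zeros. An empty product is $1$.

Equation $u$ now has degree $d_{ui}$ in each of these $z_v$. The new system is square, and the SDR gives it a perfect matching. Its edge count $m=\sum_{u,i}d_{ui}k_i$ is polynomial in the input length. Its equations and their gradients can be evaluated in polynomial time by composition, without expanding them. Each equation has norm at most $2^m$, so dividing by $2^m$ gives a qubit system.

Compute a $2^{-p-2m}$-solution of this qubit system. By Fact A.4, $\|Z_i\|\ge2^{-k_i/2}\prod_v\|z_v\|$, where the product is over the new groups for $i$. So every $Z_i$ is nonzero, and
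$$\frac{|f_u(Z)|}{\prod_i\|Z_i\|^{d_{ui}}}\le2^{m/2}\,2^m\,2^{-p-2m}\le2^{-p}.\qquad∎$$

### 5.2 Proof of Corollary 1.8

A clause $\phi_u$ gives the multilinear form $\langle\phi_u|\bigotimes_iZ_i\rangle$ in the sites on which it acts. For unit vectors, the energy is the sum of the squared moduli of these forms. Rescaling the forms and summing over the clauses costs only polynomially many extra bits of precision. So part 1 follows from Theorem 1.7.

By definition [3], problems in MHS reduce in polynomial time to solving a multihomogeneous system with positive Bézout number, on unit vectors, with a residual that is at worst inverse exponential. Such a system has an SDR, so Theorem 1.7 gives part 2. ∎

**Remark 5.1 (Exact zeros).** Suppose a qubit system has $M(G)$ distinct zeros, all $A$-regular for a known $A\ge2$. Take $p=p'+O(m\log A)$ with a large enough constant. By (4.2) and Lemma B.1(a), each of these zeros has its own zero of $(F_u)$ within $2^{-p'-1}$. By Fact A.1, $(F_u)$ has no other isolated zeros. The injection $\mu\mapsto\zeta_\emptyset(\mu)$ is then a bijection. So, up to an event of probability $8/\ell$, one run of Algorithm 1 returns a point within $2^{-p'}$ of a uniformly random exact zero.

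## Appendix A Results from Prior Work

**Fact A.1 (Multihomogeneous Bézout bound; see [17]).** A system of $j$ forms on $(\mathbb P^1)^j$ with degree matrix $(d_{uv})$ has at most $\operatorname{per}(d_{uv})$ isolated zeros.

**Fact A.2 ([10]).** The permanent of a nonnegative integer matrix can be approximated within a factor $1+\epsilon$, with failure probability $\delta$, in time polynomial in the input length, $1/\epsilon$ and $\log(1/\delta)$. By choosing edges one at a time, it follows that a perfect matching of a bipartite multigraph can be sampled within total variation distance $\epsilon$ of uniform, in time polynomial in the size of the graph and $1/\epsilon$.

**Fact A.3 (Schottky's theorem, in the form of [1]).** If $\psi$ is holomorphic on the unit disc and omits $0$ and $1$, then
$$\log|\psi(z)|\le\frac{1+|z|}{1-|z|}\big(7+\max(0,\log|\psi(0)|)\big).$$

**Fact A.4 (Landau's inequality).** The Euclidean norm of the coefficient vector of $\prod_v(x_vT+y_v)$ is at least $\prod_v\max(|x_v|,|y_v|)$.

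## Appendix B Technical Lemmas

We use a standard quantitative form of the inverse function theorem.

**Lemma B.1.** *Let $K\ge1$, and let $\zeta$ be a zero of a square polynomial system $P$. Suppose $\|DP(\zeta)^{-1}\|\le K$, and $\|D^2P\|\le K$ on the unit ball around $\zeta$. Put $r_0=1/(4K^2)$.*

*(a) Suppose a system $Q$ and its derivative are bounded by $\gamma\le K^{-3}/16$ on that ball. Then $P+Q$ has exactly one zero $\zeta'$ with $\|\zeta'-\zeta\|\le r_0$. It satisfies $\|\zeta'-\zeta\|\le2K\gamma$ and $\|D(P+Q)(\zeta')^{-1}\|\le2K$.*

*(b) If $\|x-\zeta\|=r\le r_0$, then $\|DP(x)^{-1}\|\le2K$, and the Newton iterate $x-DP(x)^{-1}P(x)$ is within $r/4$ of $\zeta$.*

*Proof.* On the closed ball of radius $r_0$,
$$\|I-DP(\zeta)^{-1}D(P+Q)(x)\|\le K(Kr_0+\gamma)\le\tfrac12 .$$
This gives both bounds on inverses, taking $Q=0$ for (b).

It also shows that the map $x\mapsto x-DP(\zeta)^{-1}(P+Q)(x)$ is $\tfrac12$-Lipschitz on this ball. The map moves $\zeta$ by at most $K\gamma\le r_0/4$, so it sends the ball into itself. Its unique fixed point is within $2K\gamma$ of $\zeta$, which proves (a).

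For (b), Taylor's theorem gives $\|P(x)+DP(x)(\zeta-x)\|\le Kr^2/2$. The Newton iterate therefore has error at most $K^2r^2\le r/4$. ∎
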